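# Optimal evaluation complexity with partial derivative information for nonconvex problems with a Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the search for an $\varepsilon$-stationary point of a nonconvex function $f(y,z)$, $y\in\Re^n$, $z\in\Re^m$, with Lipschitz gradient and Hessian, when exact values of $f$ and $\nabla_zf$ are available but $\nabla_yf$ is not. Fix the Lipschitz constants and the initial gap, let $\varepsilon$ be small, and put $\kappa_d=\min\{\varepsilon^{-1/4},d^{1/3}\}$. We give a deterministic decomposition method that uses $O(n\kappa_n\varepsilon^{-3/2})$ function values and $O(\kappa_m\varepsilon^{-3/2})$ partial gradients. Neither count depends on the size of the other block. The sum of the two counts is optimal up to a constant factor, even among randomized methods, whenever $n+m$ is at least a fixed positive power of $1/\varepsilon$. If both $n$ and $m$ are this large, we determine the whole trade-off between the two kinds of evaluation.

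**Keywords** Unconstrained optimization · Partial derivative information · Block decomposition · Evaluation complexity · Lower bounds

## 1 Introduction

Our subject is the problem

$$\min_{x\in\Re^\ell} f(x),\qquad x=(y,z)\in\Re^n\times\Re^m,\quad \ell=n+m, \tag{1}$$

where $f$ and $\nabla_zf$ can be evaluated but $\nabla_yf$ cannot. This happens, for instance, when $y$ enters a simulation and $z$ enters an explicit formula.

Liuzzi and Risi [16] alternate pattern search in $y$ with a linesearch in $z$, and prove that some limit point is stationary. Other ways to use incomplete derivatives are developed in [1,9,14], and complexity bounds for convex two-block problems are given in [10,12]. Behind this work lies a basic question. How much can the available derivatives save, and can each block be charged only what it would cost on its own? We answer it for the following class.

**Assumption 1** The function $f$ is twice differentiable, $f(0)-\inf f\le\Delta$, $\|\nabla^2f\|\le L$, and $\nabla^2f$ is $H$-Lipschitz. The value $L=\infty$ is allowed.

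A *method with budgets $(N_f,N_g)$* evaluates $f$ at most $N_f$ times and $\nabla_zf$ at most $N_g$ times. It knows $n,m,\Delta,L,H,\varepsilon$, and its decisions are arbitrary Borel functions of earlier answers and of a random seed. For every $f$ satisfying Assumption 1, it must return a point with $\|\nabla f(x)\|\le\varepsilon$ with probability at least $1/2$. Answers and arithmetic are exact. Put

$$K=\frac{\Delta H^{1/2}}{\varepsilon^{3/2}},\qquad S=\frac{L^{1/2}}{(H\varepsilon)^{1/4}},\qquad \kappa_d=\min\{S,d^{1/3}\}.$$

Suppose that $S\ge1$ and that $K/\kappa_\ell^2$ is large enough; for finite $L$, both hold when $\varepsilon$ is small. We prove that one deterministic method attains

$$N_f=O(Kn\kappa_n),\qquad N_g=O(K\kappa_m). \tag{2}$$

For each fixed $\gamma>0$, we also prove that every method satisfies

$$N_f+N_g=\Omega\big(K(n\kappa_n+\kappa_m)\big)\qquad\text{if } n+m\ge K^\gamma. \tag{3}$$

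If $n,m\ge K^\gamma$, the attainable budgets are, up to constants, exactly those with $N_f\gtrsim Kn\kappa_n$ and $N_g+N_f/m\gtrsim K\kappa_m$.

For example, fix $\Delta,L,H$ and let $m\ge\varepsilon^{-3/4}$. The optimal total cost then has the following order.

| Missing derivatives | Optimal $N_f+N_g$ |
|---|---|
| $n\le\varepsilon^{-3/16}$ | $\varepsilon^{-7/4}$ |
| $\varepsilon^{-3/16}\le n\le\varepsilon^{-3/4}$ | $n^{4/3}\varepsilon^{-3/2}$ |
| $n\ge\varepsilon^{-3/4}$ | $n\,\varepsilon^{-7/4}$ |

In the first row, the missing derivatives cost only a constant factor. If only the gradient is assumed Lipschitz, they instead multiply the cost by a factor of order $n+1$ (Corollary 9). The case $m=0$, $L=\infty$ shows that purely derivative-free minimization has complexity $\Theta(n^{4/3}K)$ for $K^\gamma\le n\lesssim K^{3/2}$.

With full gradients, the dimension-free complexity is $\Theta(KS)$. The upper bound is due to Carmon et al. [4] and Li and Lin [15], and the lower bound to Zhou [22] and Zhang et al. [21]. Finite-difference Newton methods were analyzed in [6], and reusing Hessians gives $O(\ell^{1/2}K)$ gradients or $O(\ell^{3/2}K)$ values [7]. Adil et al. [2] combine such reuse with acceleration and reach $\tilde O(\ell^{1/3}K)$ gradients. This bound appears without logarithms in [20], together with lower bounds for the trade-off between gradients and Hessians.

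Applied to (1) with differences in $y$, these methods give $N_f=O(Kn\kappa_\ell)$ and $N_g=O(K\kappa_\ell)$, which is $(n+1)\varepsilon^{-7/4}$ in every row of the table. In (2), the joint dimension is replaced by that of each block. We claim no novelty for $n=0$.

For exact function values, lower bounds against deterministic methods on nonconvex problems are given in [19]. Dorn et al. [8] prove sharp randomized bounds for one convex quadratic. In the convex–concave setting, they also ask for a joint description of value and partial-gradient budgets. We obtain such a description for nonconvex minimization.

Several ideas below are borrowed.

- The algorithm uses accelerated reuse of Hessians [2], the dichotomy between convexity and negative curvature [4], and the principle of gradient sliding [13].
- Wishart matrices serve as hard instances in [3,8]. Conditioning them on affine slices and using a trace identity is the approach of [8].
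- Chains of hidden directions with a soft projection come from [5].
- Sequentially revealed right-hand sides appear in [21], and nested hard functions in [18].

The main new ingredient of the lower bound is Proposition 5, on many systems that share one matrix and are accessed through scalar values.

Norms are Euclidean norms or the induced operator norms, and $e_l$ is a coordinate vector. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is stated.

Section 2 explains the rates on an example. Sections 3 and 4 describe two iteration maps, which Sect. 5 assembles into the algorithm. Sections 6 and 7 construct hard instances, and Sect. 8 proves optimality. The propositions are proved in the appendix.

## 2 An illustrative example

Let $f$ be quadratic with Hessian $G$, and let $n\ll m$. By differences, a column of $G$ costs $O(n)$ values and $O(1)$ partial gradients. The $n$ columns belonging to $y$ therefore cost $O(n^2)$ evaluations. By symmetry they are also the rows belonging to $y$. Together with $\nabla_yf(0)$ they determine $\nabla_yf$ everywhere, however large $m$ is.

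For a general $f$, these rows become inaccurate. After $p$ steps of length about $\sqrt{\varepsilon/H}$, their error is about $p\sqrt{H\varepsilon}$. We shall correct such an error with $O(\sqrt p)$ fresh Hessian–vector products per step. Renewing the rows every $p$ steps then costs $n/p+\sqrt p$ products per step, which is of order $n^{1/3}$ for $p=n^{2/3}$.

The rest of the Hessian is renewed on its own schedule. The task is to correct both errors without multiplying their costs.

## 3 A finite-difference mapping

For a unit vector $v$, the quotient $(\nabla f(x+tv)-\nabla f(x))/t$ is within $Ht/2$ of $\nabla^2f(x)v$. A central difference with step $t$ gives a partial derivative to within $Ht^2/6$. Hence, to any prescribed accuracy:

- $\nabla f(x)$ costs $2n$ values and one partial gradient;
- the $y$-component of $\nabla^2f(x)v$, called a *$y$-product*, costs $4n$ values;
- its $z$-component, called a *$z$-product*, costs two partial gradients.

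An empty block costs nothing. The next map turns approximate products with a symmetric matrix $G$ into exact products with a nearby symmetric matrix.

**Iteration Map $FD(v)$**

INPUT: $v\in\Re^\ell$.

DATA: $\zeta>0$; orthonormal vectors $v^1,\dots,v^j$ and vectors $b^1,\dots,b^j$, kept between calls (initially $j=0$).

STEP 1: If $v\notin\operatorname{span}\{v^1,\dots,v^j\}$, let $v^{j+1}$ be its normalized component orthogonal to this span. Compute $b$ with $\|b-Gv^{j+1}\|\le\zeta/\sqrt{2\ell}$. For each $i\le j$, replace the component of $b$ along $v^i$ by $(b^i)^\top v^{j+1}$. Store the result as $b^{j+1}$ and increase $j$.

OUTPUT: $\sum_{i\le j}(v^\top v^i)\,b^i$.

**Proposition 2** *For every finite, possibly adaptive, sequence of calls, there is a symmetric $\hat G$ with $\|\hat G-G\|\le\zeta$ such that every output equals $\hat Gv$.*

## 4 A step-computation mapping

Define polynomials $\mathcal R_j$ and $\mathcal P_j$, of degrees $j$ and $j-1$, by

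$$\mathcal R_j(\sin^2\theta)=\frac{\sin(2j+1)\theta}{(2j+1)\sin\theta},\qquad \mathcal P_j(t)=\frac{1-\mathcal R_j(t)}{t}.$$

For $t\in[0,1]$ they satisfy

$$|\mathcal R_j(t)|\le1,\qquad t\,\mathcal R_j(t)^2\le(2j+1)^{-2}. \tag{4}$$

Below, to *exit with* a unit vector $e$ means to output $s=\pm e$, with the sign chosen so that $g^\top s\le0$.

**Iteration Map $ST(g,A_0,A_1,A_2)$**

INPUT: a vector $g$; symmetric matrices $A_0,A_1$, available through products; a symmetric matrix $A_2$, given explicitly.

DATA: $1\le k_1\le k_2$, $i=\lceil k_1\rceil$, $j=\lceil2k_2/k_1\rceil$, and
$$F_0=A_0+2I,\qquad F_1=A_1+4k_1^2I,\qquad F_2=A_2+(4k_1^2+2k_2^2)I.$$

STEP 1: If a unit vector $e$ has $e^\top F_2e<k_2^2$, exit with $e$.

STEP 2: Let $P=\frac23\mathcal P_j(F_2^{-1}F_1)F_2^{-1}$, applied to vectors by Horner's rule. Compute $a^\nu=(PF_0)^\nu Pg$ and $F_0a^\nu$ for $0\le\nu\le i$, and then
$$u=-\mathcal P_i(PF_0)a^0,\quad b=g+F_0u,\quad v=-\tfrac32Pb,\quad w=-F_2^{-1}(b+F_1v).$$

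STEP 3: Let $\mathcal K$ be the span of the arguments and results of all multiplications by $F_0,F_1,F_2^{-1}$ in Step 2. Multiply a basis of $\mathcal K$ by $F_1$. If a unit $e\in\mathcal K$ has $e^\top F_1e<k_1^2$, exit with $e$.

STEP 4: Let $\mathcal S=\operatorname{span}\{a^0,\dots,a^i\}$. If a unit $e\in\mathcal S$ has $e^\top F_0e<1$, exit with $e$.

STEP 5: Let $u_*$ minimize $g^\top s+\frac12s^\top F_0s$ over $s\in\mathcal S$. If $u_*^\top F_0u_*\ge1$, set $s=u_*/(u_*^\top F_0u_*)^{1/2}$. Otherwise set $s=u+v+w$ and declare $s$ *final*.

OUTPUT: $s$.

**Proposition 3** *Suppose that $\|A_0-A_1\|\le k_1^2$ and $\|A_1-A_2\|\le k_2^2$. The map $ST$ uses $O(k_1)$ products with $A_0$ and $O(k_2)$ products with $A_1$. Moreover:*

(i) *if $s$ is not final, then $\|s\|\le1$ and $g^\top s+\frac12s^\top A_0s\le-\frac12$;*

(ii) *if $s$ is final, then $\|s\|\le4$ and $\|g+A_0s\|\le17$.*

## 5 A two-block decomposition algorithm

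Let $d_1=\min\{n,m\}$ and $d_2=\max\{n,m\}$. Call the corresponding blocks *small* and *large*, breaking a tie arbitrarily. Put $r=\frac16\sqrt{\varepsilon/H}$. At the iterate $x^t$, write

$$G^t=\frac{\nabla^2f(x^t)}{Hr}=G_1^t+G_2^t,$$

where $G_2^t$ is the diagonal block of the large variables, padded with zeros. By symmetry, $G_1^t$ is determined by $d_1$ columns of $G^t$.

**Algorithm 1**

**Data:** $\zeta=1/20$; for $i=1,2$, $k_i=4\max\{1,\kappa_{d_i}\}$ and $p_i=\lceil k_i^2/16\rceil$.

**Step 0:** Set $t=0$, $x^0=0$ and $B_1=B_2=0$.

**Step 1:** For $i=1,2$: if $1\le d_i\le S^3$ and $p_i$ divides $t$, replace $B_i$ by a symmetric approximation of $G_i^t$ with error at most $\zeta$.

**Step 2:** Compute $g$ with $\|g-\nabla f(x^t)/(Hr^2)\|\le\zeta$. Using fresh copies of $FD$ for $G^t$ and for $G_2^t$, compute
$$s=ST\big(g,\ \hat G^t,\ B_1+\hat G_2^t,\ B_1+B_2\big).$$

**Step 3:** Set $x^{t+1}=x^t+rs$. If $s$ is final, return $x^{t+1}$. Otherwise increase $t$ and go to Step 1.

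**Theorem 4** *Let Assumption 1 hold, with $S\ge1$ and $K\ge\kappa_\ell^2$. Algorithm 1 returns a point with $\|\nabla f(x)\|\le\varepsilon$ after at most $CKn\kappa_n$ function values and $CK\kappa_m$ partial gradients.*

*Proof* We first check the hypothesis of Proposition 3 by induction on $t$. All earlier steps have length at most $r$, so $\|G_i^t-G_i^{t'}\|\le2(t-t')$ for $t'\le t$.

- If $1\le d_i\le S^3$, then $\|G_i^t-B_i\|\le2(p_i-1)+\zeta\le k_i^2/8+\zeta$.
- If $d_i>S^3$, then $B_i=0$ and $\|G_i^t\|\le2L/(Hr)=12S^2=\frac34k_i^2$.
- If $d_i=0$, then $G_i^t=B_i=0$.

By Proposition 2, the matrices passed to $ST$ thus satisfy $\|A_{i-1}-A_i\|\le\frac34k_i^2+3\zeta\le k_i^2$.

If $s$ is not final, Taylor's formula gives
$$\frac{f(x^{t+1})-f(x^t)}{Hr^3}\le-\frac12+\frac32\zeta+\frac16\le-\frac14 .$$
There are therefore at most $4\Delta/(Hr^3)=864K$ such steps. If $s$ is final, then
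$$\|\nabla f(x^{t+1})\|\le Hr^2\,(17+5\zeta+8)\le\varepsilon .$$

It remains to count evaluations. A product with $G^t$ requires one $y$-product and one $z$-product. A product with $G_2^t$ requires only the one belonging to the large block. Step 2 uses, in all, $O(Kk_1)$ products with the matrices $G^t$, $O(Kk_2)$ products with the matrices $G_2^t$, and $O(K)$ gradient approximations.

A renewal of $B_1$ uses $d_1$ products with $G^t$, and a renewal of $B_2$ uses $d_2$ products with $G_2^t$. Renewals occur only if $d_i=\kappa_{d_i}^3$. They therefore add at most $d_i(1+864K/p_i)\le865K\kappa_{d_i}$ products.

Since $k_1\le k_2$, the small block is charged $O(Kk_1)$ products and the large block $O(Kk_2)$. The costs listed in Sect. 3 give the result. □

## 6 A sequence of hard linear systems

The lower bounds rest on a game. A random positive definite matrix $Q\in\Re^{d\times d}$ is hidden. Indices $l_1,l_2,\dots$ are drawn uniformly from $\{1,\dots,q\}$, independently of each other and of $Q$. The *targets* are $u^i=Q^{-1}e_{l_i}$.

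At the start of stage $i$, the player is told $l_i$. A *query* is a vector $u\in\Re^d$, and the reply is $u^\top Qu$. As soon as a query satisfies $\|u-u^i\|\le\delta$, the stage ends, the target $u^i$ is revealed exactly, and the next stage begins.

**Proposition 5** *There are absolute constants $c_*,\delta\in(0,1)$ and $d_0$ with the following property. For $d\ge d_0$ and $1\le k\le2d^{1/3}$, there are integers $q\le d$ and $J\in[ck^2,k^2]$, and a random matrix with $I\preceq Q\preceq CJI$, such that every randomized player completes the first $J$ stages within $c_*Jdk$ queries with probability at most $1-c_*$.*

Thus each of about $k^2$ systems costs about $dk$ queries, although they share a matrix and all earlier solutions are known.

## 7 A family of hard objective functions

We embed many games in one function. They all use the same variables $u\in\Re^d$. Further variables $\xi_1,\dots,\xi_\Lambda\in\Re^D$, with $\Lambda\ge2$, act as the digits of a counter that advances only when a stage is completed.

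Fix a $C^\infty$ function $\sigma$ with $\sigma=0$ on $(-\infty,1]$, $\sigma=1$ on $[2,\infty)$, and $\sigma'>0$ on $(1,2)$. Put
$$\omega(t)=\int_0^t\sigma,\qquad \tau(t)=\sigma(3t-3),\qquad \varphi(t)=\sigma\Big(\frac{t+8}5\Big),$$
$$\rho_1(v)=\big(\|v\|-\omega(\|v\|-1)\big)\frac v{\|v\|},\qquad \rho_R(v)=R\rho_1(v/R).$$
The map $\rho_R$ is the identity for $\|v\|\le2R$. Its norm is at most $3R$ and is a nondecreasing, 1-Lipschitz function of $\|v\|$. Its derivative of order $j\le3$ has norm at most $CR^{1-j}$.

For $w\in\Re^T$ and $1\le i\le T$, define
$$\psi(w)=\sum_{j=1}^T\big[\omega(-w_j)-\sigma(w_j)\big]-\sum_{j=1}^{T-1}\sigma(w_{j+1})\varphi(w_j),$$
$$\eta_i(w)=\sum_{j<i}\big(1-\tau(w_j)\big)+\sum_{j\ge i}\tau(w_j),\qquad \alpha_i(w)=1-\sigma\big(5\eta_i(w)\big).$$
The function $\alpha_i$ is supported in $\{\eta_i\le2/5\}$. These closed sets are disjoint, because $\eta_i+\eta_{i'}\ge|i-i'|$.

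Consider a rooted tree with leaves at level $0$ and root at level $\Lambda$. A node $\nu$ at level $p\ge1$ has children $\nu1,\dots,\nu T_p$. The numbers $T_p$ are even, and $T_1=2J$. Draw independently:

- for each node at level $p\ge1$, a uniformly random $V_\nu\in\Re^{D\times T_p}$ with orthonormal columns;
- for each node at level $1$, a game from Proposition 5 with matrix $Q_\nu$. Its $i$th leaf receives the index and target of stage $i$.

Given constants $a_p,b_p\ge1$, define the scales
$$M_0=1,\qquad E_p=a_pM_{p-1},\qquad M_p=E_pT_p,\qquad R_p=b_p\sqrt{T_p}.$$

A leaf $\nu$ with index $l$ and target $u^*$ carries the functions
$$g_\nu=-e_l^\top\rho_1(u),\qquad \Gamma_\nu=1-\sigma\big(2\|u-u^*\|/\delta\big).$$
For a node $\nu$ at level $p\ge1$, put $w=V_\nu^\top\rho_{R_p}(\xi_p/E_p)$ and
$$g_\nu=E_p\psi(w)+\sum_{i=1}^{T_p}\alpha_i(w)\big[g_{\nu i}-\varphi(w_i)\Gamma_{\nu i}\big]+\mathcal Q_\nu(u), \tag{5}$$
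$$\Gamma_\nu=M_p\,\sigma\Big(\frac2{T_p}\sum_{i=1}^{T_p}\tau(w_i)\Big).$$
Here $\mathcal Q_\nu(u)=\frac12\rho_J(u)^\top(Q_\nu-I)\rho_J(u)$ if $p=1$, and $\mathcal Q_\nu=0$ otherwise. Finally, let
$$\Phi_p=\frac12\|u\|^2+\sum_{j=1}^pE_jR_j^2\,\omega\Big(\frac{\|\xi_j\|}{E_jR_j}\Big),\qquad F=\Phi_\Lambda+g_{\rm root}.$$

**Proposition 6** *The constants $a_p,b_p$, and constants $C_\Lambda\ge1\ge\varepsilon_\Lambda>0$, can be chosen depending only on $\Lambda$ so that every realization satisfies:*

(i) $\|\nabla^2F\|\le C_\Lambda J$, $\ \|\nabla^3F\|\le C_\Lambda$, *and* $F(0)-\inf F\le C_\Lambda T_1\cdots T_\Lambda$;

(ii) $\Gamma_{\rm root}>0$ *at every point where* $\|\nabla F\|\le\varepsilon_\Lambda$.

## 8 Optimality of the algorithm

**Theorem 7** *For each $\gamma\in(0,1]$ there are $c_\gamma,C_\gamma>0$ such that the following holds. Let $S\ge1$ and $K\ge C_\gamma\kappa_\ell^2$. Every randomized method with budgets $(N_f,N_g)$ satisfies:*

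(i) $N_f\ge c_\gamma Kn\kappa_n$, *if $n\ge K^\gamma$;*

(ii) $N_g+N_f/m\ge c_\gamma K\kappa_m$, *if $m\ge K^\gamma$;*

(iii) $N_f+N_g\ge c_\gamma K(n\kappa_n+\kappa_m)$, *if $n+m\ge K^\gamma$.*

*Proof* In this proof, constants may depend on $\gamma$. We use three placements of the variables of $F$. For the third, assume for now that $n\ge2d_0$.

| Case | $u$ lies in | $\xi$ lies in | $\ell'$ | $d$ | $k$ | $N$ |
|---|---|---|---|---|---|---|
| (i) | $y$ | $y$ | $n$ | $\lceil n/2\rceil$ | $\kappa_n$ | $N_f$ |
| (ii) | $z$ | $z$ | $m$ | $\lceil m/2\rceil$ | $\kappa_m$ | $N_f+(2d+1)N_g$ |
| (iii) | $y$ | $y$ or $z$ | $\ell$ | $\lceil n/2\rceil$ | $\kappa_n$ | $N_f+N_g$ |

In each case we show that
$$N\ge cKdk. \tag{6}$$
We may assume that $N\le Kdk$. Since $\ell'\ge K^\gamma$, taking $C_\gamma$ large makes $\ell'$ as large as needed.

*The instance.* Take $\Lambda=1+\lceil2/\gamma\rceil$, $D=\lceil\ell'^{3/4}\rceil$, and $T_2=\dots=T_\Lambda=T$. The variables fit, since $d+\Lambda D\le\ell'$. Add to $F$ half the squared norm of the unused variables, and put
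$$f(x)=\frac{\varepsilon r_0}{\varepsilon_\Lambda}F(x/r_0),\qquad r_0=\frac{C_\Lambda}{\varepsilon_\Lambda}\sqrt{\frac\varepsilon H}.$$
By Proposition 6 and $J\le S^2$, we have $\|\nabla^2f\|\le L$ and $\|\nabla^3f\|\le H$. Also, $f(0)-\inf f\le C'JT^{\Lambda-1}\Delta/K$ for a constant $C'\ge1$.

Let $T$ be the largest even integer with $C'JT^{\Lambda-1}\le K$. Then Assumption 1 holds. Since $K\ge C_\gamma J$,
$$2\le T\le\ell'^{1/2},\qquad T_1\le2\ell'^{2/3},\qquad J(T/2)^{\Lambda-1}\ge cK. \tag{7}$$

Run the method a constant number of times independently, and evaluate $f$ at each output. With probability at least $1-c_*/4$, some call is then made at a point where $\Gamma_{\rm root}>0$. In case (i), the partial gradient is a known function, so we disregard those calls.

*A simulation.* We answer the calls by playing the games. A leaf is *finished* once its stage has ended. For a node $\nu$ at level $p\ge1$, let $s_\nu$ be the number of its finished children. The node is *finished* once $s_\nu\ge T_p/2$. The first $s_\nu$ columns of $V_\nu$ are *disclosed*. A call is *regular* if, when it is made, $|w_j|<1$ for every node $\nu$ and every $j>s_\nu$.

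Near a regular call, $\sigma(w_j)$, $\omega(-w_j)$ and $\tau(w_j)$ vanish for all undisclosed $j$. This has three consequences there.

- The functions $\psi$, $\alpha_i$ and $\Gamma_\nu$ of each non-leaf node depend only on disclosed columns.
- We have $\eta_i\ge1$ and $\alpha_i=0$ for $i>s_\nu+1$.
- We have $\Gamma_\nu=0$ for every unfinished non-leaf node.

Starting from the root, follow the child with $\eta_i\le2/5$ for as long as there is one. This reaches at most one node $\nu$ of level 1. By (5), only two terms of $F$ near the call can involve undisclosed data. They are $\mathcal Q_\nu(u)$ and the term $\varphi(w_i)\Gamma_{\nu i}$ with $i=s_\nu+1$.

Submit the query $\rho_J(u)$ to the game of $\nu$. The reply determines $\mathcal Q_\nu(u)$. Targets have norm at most 1, so this query ends the stage exactly when $u$ is within $\delta$ of the target. If it does, the target and the $i$th column are disclosed. If it does not, $\Gamma_{\nu i}$ vanishes nearby.

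One query therefore determines $F$ and its derivatives with respect to $\xi$. In case (ii) a gradient call also needs $Q_\nu\rho_J(u)$, which we obtain from the $2d$ further queries $\rho_J(u)\pm e_j$.

Let the simulation answer every call by these rules, as if it were regular. It makes at most $C(N+1)$ game queries. It agrees with the true run until its first irregular call. The finished children of a node always form an initial segment, since no child beyond number $s_\nu+1$ is reached.

The simulation reads only disclosed columns. Given its history, each undisclosed column is therefore uniform on the unit sphere orthogonal to the disclosed columns of the same matrix. The standard spherical cap bound gives
$$\Pr(|w_j|\ge1)\le2\exp\Big(-\frac{D-T_p}{18R_p^2}\Big)\le2\exp\big(-c\,\ell'^{1/12}\big).$$
The numbers of calls and of columns are polynomial in $\ell'$, because $K\le\ell'^{1/\gamma}$. Hence all calls are regular with probability at least $1-c_*/4$.

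*The count.* With probability at least $1-c_*/2$, the simulation makes a regular call with $\Gamma_{\rm root}>0$. The root is then finished. So are the $(T/2)^{\Lambda-1}$ nodes of level 1 whose path from the root uses only children numbered at most $T/2$.

Fix such a node. The whole simulation is a randomized player for its game, with the matrices $V_\nu$ and the other games serving as private randomness. By Proposition 5, this game receives more than $c_*Jdk$ queries with probability at least $c_*/2$. Summing expectations gives
$$C(N+1)\ge\tfrac12c_*^2\,Jdk\,(T/2)^{\Lambda-1}.$$
Together with (7), this proves (6), and hence (i) and (ii).

For (iii), we have shown that $N_f+N_g\ge cKn\kappa_n$ when $n\ge2d_0$. If $m\le n$, then $n\ge2d_0$ and $\kappa_m\le n\kappa_n$, so we are done. If $m>n$, then $m\ge K^{\gamma/2}$, and (ii) with $\gamma/2$ gives $N_f+N_g\ge cK\kappa_m$. When $n\ge2d_0$ we add the two bounds. When $n<2d_0$ the second suffices, since then $n\kappa_n\le C\kappa_m$. □

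**Corollary 8** *Let $S\ge1$, $K\ge C_\gamma\kappa_\ell^2$ and $n,m\ge K^\gamma$. The conditions*
$$N_f\ge\beta Kn\kappa_n,\qquad N_g+N_f/m\ge\beta K\kappa_m$$
*are necessary for a method with budgets $(N_f,N_g)$ to exist when $\beta=c_\gamma$. They are sufficient when $\beta$ is a large absolute constant.*

*Proof* Necessity is Theorem 7. If $N_g\ge\beta K\kappa_m/2$, Theorem 4 gives sufficiency. Otherwise $N_f\ge\frac\beta2K\max\{n\kappa_n,m\kappa_m\}\ge\frac\beta8K\ell\kappa_\ell$. We then apply Theorem 4 with all variables placed in the derivative-free block. □

**Corollary 9** *In place of Assumption 1, suppose only that $f(0)-\inf f\le\Delta$ and that $\nabla f$ is $L$-Lipschitz. If $m\ge1$, $L\Delta/\varepsilon^2\ge C_\gamma$ and $n+m\ge(L\Delta/\varepsilon^2)^\gamma$, then the least possible $N_f+N_g$ is $\Theta\big((n+1)L\Delta/\varepsilon^2\big)$, with constants depending only on $\gamma$.*

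*Proof* The choice $H=L^2/\varepsilon$ gives $S=1$ and $K=L\Delta/\varepsilon^2$, so Theorem 7(iii) yields the lower bound. For the upper bound, use forward differences in $y$ to compute $g$ with $\|g-\nabla f(x)\|\le\varepsilon/4$. Stop if $\|g\|\le3\varepsilon/4$. Otherwise the step $-g/L$ decreases $f$ by at least $3\varepsilon^2/(32L)$. □

## 9 Concluding remarks

With a Lipschitz Hessian, and in the range of Corollary 8, coupling the two blocks costs only a constant factor. Algorithm 1 uses the same order of values as an optimal derivative-free method for $y$ alone, and the same order of partial gradients as an optimal gradient method for $z$ alone. The hard functions are smooth and have compact level sets, so they also satisfy the hypotheses of [16].

The results count evaluations and not arithmetic operations. Algorithm 1 needs the smoothness constants and evaluations accurate enough for differencing, whereas [16] avoids differences altogether. The lower bounds apply to both kinds of method. They do not cover a fixed total dimension as $\varepsilon\to0$, where different rates can occur [18].

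## Appendix A: Technical results

*Proof of Proposition 2* Extend the final vectors $v^1,\dots,v^j$ to an orthonormal basis. In this basis, define the entries $(p,i)$ and $(i,p)$ of $\hat G$ to be $(v^p)^\top b^i$ for $i\le j$ and $p\ge i$. Take the remaining entries from $G$. The replacements in Step 1 give $\hat Gv^i=b^i$. They do not alter the components with $p\ge i$. Hence the squared Frobenius norm of $\hat G-G$ is at most $2j\zeta^2/(2\ell)\le\zeta^2$. □

*Proof of Proposition 3* Step 2 applies $F_0$ and $P$ to $O(i)$ vectors, and each application of $P$ uses $O(j)$ products with $F_1$. Thus $\dim\mathcal K=O(ij)=O(k_2)$, which gives the counts. By hypothesis,
$$k_1^2I\preceq F_1-F_0\preceq5k_1^2I,\qquad k_2^2I\preceq F_2-F_1\preceq3k_2^2I. \tag{8}$$

At an exit in Step 1, 3 or 4, it follows that $e^\top F_0e<1$. So $e^\top A_0e<-1$, and (i) holds. For a non-final output of Step 5, we have $\|s\|^2\le s^\top F_0s=1$ and $g^\top s=-(u_*^\top F_0u_*)^{1/2}\le-1$. This gives (i) again.

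Now let $s$ be final. To bound $u,v,w$, replace $F_0,F_1,F_2$ by their compressions to $\mathcal K$. This preserves (8) and every vector computed in Step 2, and now $F_1\succeq k_1^2I$.

The matrix $Y=F_1^{1/2}F_2^{-1}F_1^{1/2}$ has spectrum in $[k_1^2/(4k_2^2),1]$. Since $2j+1\ge4k_2/k_1$, (4) gives $\|\mathcal R_j(Y)\|\le\frac12$. Therefore
$$P=\tfrac23F_1^{-1/2}\big(I-\mathcal R_j(Y)\big)F_1^{-1/2},\qquad \tfrac13F_1^{-1}\preceq P\preceq F_1^{-1}.$$

Give $\mathcal S$ the inner product $\langle x,x'\rangle=x^\top P^{-1}x'$, and define $N$ on $\mathcal S$ by $\langle x,Nx'\rangle=x^\top F_0x'$. This operator is self-adjoint, with spectrum in $(0,1]$. It satisfies $Nu_*=-a^0$, and $Na^\nu=a^{\nu+1}$ for $\nu<i$. Hence
$$u=\big(I-\mathcal R_i(N)\big)u_*,\qquad Pb=-N\mathcal R_i(N)u_* .$$
Since $\langle u_*,Nu_*\rangle<1$, (4) gives $\|u\|^2\le u^\top F_0u\le4$ and $b^\top Pb\le(2i+1)^{-2}$. In particular $\tilde b=F_1^{-1/2}b$ satisfies $\|\tilde b\|^2\le3(2i+1)^{-2}\le k_1^{-2}$.

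Next, $F_1^{1/2}v=-(I-\mathcal R_j(Y))\tilde b$, so $\|v\|\le3/(2k_1^2)$. Also $b+F_1v=F_1^{1/2}\mathcal R_j(Y)\tilde b$, so
$$k_2^2\|w\|^2\le w^\top F_2w=\tilde b^\top Y\mathcal R_j(Y)^2\,\tilde b\le\frac1{16k_2^2}.$$
Thus $\|w\|\le1/(4k_2^2)$ and $\|s\|\le15/4$.

For the original matrices, the definition of $w$ gives
$$g+A_0s=(F_0-F_1)v+(F_0-F_2)w-2s .$$
By (8), this vector has norm at most $\frac{15}2+2+\frac{15}2=17$. □

*Proof of Proposition 5* Fix an integer $a\ge8$. Let $\mathcal W_p$ be the law of $V=XX^\top$, where $X$ is a $p\times(p+2a+1)$ standard Gaussian matrix. Its density on the positive definite cone is proportional to $(\det V)^ae^{-\operatorname{tr}V/2}$. We use the bounds [11, Propositions 10.1, 10.3 and A.3]
$$\Pr\big(\|X\|\ge\sqrt p+\sqrt{p+2a+1}+t\big)\le e^{-t^2/2},$$
$$\Pr\big(\|V^{-1}\|^{1/2}\ge t\big)\le\Big(\frac{e\sqrt{p+2a+1}}{(2a+2)\,t}\Big)^{2a+2}.$$
For $p\ge a$, integrating them gives
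$$\big(\mathbb E\|V\|^8\big)^{1/8}\le Cp,\qquad \big(\mathbb E\|V^{-1}\|^8\big)^{1/8}\le Cp/a^2. \tag{9}$$

Let $q=\beta a$ and $a\le d/C_0$, where the absolute integer $\beta$ and the constant $C_0\ge8\beta$ are chosen below. Draw $W\sim\mathcal W_d$ and partition it after the first $q$ coordinates. The Schur complement $\Sigma=W_{11}-W_{12}W_{22}^{-1}W_{21}$ has law $\mathcal W_q$. Each diagonal entry of $W_{22}^{-1}$ is the reciprocal of a $\chi^2_{q+2a+2}$ variable, so its second moment is at most $q^{-2}$. For both facts see [17, Sect. 3.2].

Put $h_l=W^{-1}e_l$ and $Z=[h_1,\dots,h_q]$. Block inversion gives
$$W^{-1}=\operatorname{diag}(0,W_{22}^{-1})+Z\Sigma Z^\top,\qquad (W^{-1})_{11}=\Sigma^{-1}. \tag{10}$$

*Claim.* There are absolute constants $\delta_1,c_0>0$ with the following property. Fix $\mathcal I\subset\{1,\dots,q\}$ with $j=|\mathcal I|\le a$. Let a deterministic procedure be given $h_l$ for $l\in\mathcal I$, and then adaptively observe at most $d^2/8$ numbers $v^\top Wv$. Say that $l$ is *found* if some observed $v$ satisfies $\|v-h_l\|^2\le\delta_1^2d/a^3$. Then
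$$\pi:=\frac1q\sum_{l\le q}\Pr(l\text{ is not found})\ge c_0 .$$

To prove the claim, we first identify the conditional law of $W$. Order the indices of $\mathcal I$ first, and write
$$W=\begin{pmatrix}\Sigma'+Y^\top UY&Y^\top U\\UY&U\end{pmatrix},$$
with $U$ of order $d-j$. The map $(\Sigma',Y,U)\mapsto W$ has Jacobian $(\det U)^j$, and $\det W=\det\Sigma'\det U$. The given columns form the matrix $\binom{I}{-Y}(\Sigma')^{-1}$, so knowing them is the same as knowing $(\Sigma',Y)$. For fixed $(\Sigma',Y)$, the matrix $W$ is an injective affine function of $U$.

Given these columns, $W$ therefore has density proportional to
$$(\det W)^{a+j}e^{-\operatorname{tr}W/2}\,\mathbf 1_{\{W\succ0\}} \tag{11}$$
on an affine space of dimension at least $d^2/2-jd$. Each observation is a linear functional of $W$, chosen from earlier data. By Fubini's theorem and induction, the final conditional law is again (11), on an affine space of dimension $D'\ge d^2/4$.

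Let $\bar W$ be the conditional mean of $W$. The density (11) is continuously differentiable and decays exponentially. Integrating the divergence of $(W-\bar W)$ times this density over the affine space gives
$$(a+j)\,\mathbb E\big[\operatorname{tr}\big((\bar W-W)W^{-1}\big)\ \big|\ \text{data}\big]=D'.$$
Taking expectations, and using (10) and $\bar W\succeq0$, we obtain
$$\frac{d^2}{8a}\le\mathbb E\operatorname{tr}(\bar WW^{-1})\le\mathbb E\big[\|\bar W\|\operatorname{tr}W_{22}^{-1}\big]+\sum_{l\le q}\mathbb E\big[\|\Sigma\|\,h_l^\top\bar Wh_l\big]. \tag{12}$$

By Jensen's inequality, $\|\bar W\|$ obeys the same moment bound as $\|W\|$. So the first term on the right is at most $Cd^2/q$. Fix $\beta$ so that this is at most $d^2/(16a)$.

Every observed $v$ satisfies $v^\top\bar Wv=v^\top Wv$. Also $h_l^\top Wh_l=(W^{-1})_{ll}\le\|\Sigma^{-1}\|$. If $l$ is found, two applications of the triangle inequality therefore give
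$$h_l^\top\bar Wh_l\le4\|\Sigma^{-1}\|+\big(4\|W\|+2\|\bar W\|\big)\,\delta_1^2d/a^3 .$$
If $l$ is not found, we use $h_l^\top\bar Wh_l\le\|\bar W\|\,\|W^{-1}\|\,\|\Sigma^{-1}\|$. By (9), Hölder's inequality and concavity of the square root, (12) becomes
$$\frac{d^2}{16a}\le C\,\frac{d^2}a\Big(\frac{a^2}{d^2}+\delta_1^2+\sqrt\pi\Big).$$
Taking $C_0$ large and $\delta_1$ small proves the claim.

*The matrix.* Set $a=\lfloor d/(C_0k)\rfloor$ and $J=\min\{a,\lfloor k^2\rfloor\}$. Since $k\le2d^{1/3}$, for large $d_0$ we have $a\ge8$, $d/a\le Ck$ and $J\ge ck^2$. Put
$$\theta=\sqrt{a/d},\qquad B=\operatorname{diag}(\theta I_q,I_{d-q}),\qquad \mu=c_1a^2/d,\qquad Q=BWB/\mu .$$
The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Hence
$$\|Q^{-1}\|\le\mu\big(\theta^{-2}\|\Sigma^{-1}\|+\|W^{-1}\|\big),\qquad \|Q\|\le\|W\|/\mu .$$
By (9) and Markov's inequality, we can fix $c_1$ and $C$ so that $I\preceq Q\preceq CJI$ with probability at least $1-c_0/4$.

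A query $u$ is equivalent to observing $v^\top Wv$ for $v=(\theta/\mu)Bu$. Moreover, $\|v-h_l\|\le(\theta/\mu)\|u-Q^{-1}e_l\|$. With $\delta=\min\{\frac12,c_1\delta_1\}$, a query within $\delta$ of $Q^{-1}e_l$ therefore finds $l$.

*The stages.* Fix the player's seed, and let $N_1=d^2/(16q)$, so that $N_1\ge dk/2$. For $i\le J$, let $\mathcal E_i$ be the event that stage $i$ starts after at most $d^2/16$ queries and lasts at most $N_1$ queries.

Condition on $l_1,\dots,l_{i-1}$, and let $\mathcal I$ be the set of these indices. A procedure that is given $h_l$ for $l\in\mathcal I$ can simulate the game until stage $i$ starts, giving up after $d^2/16$ queries. For each $l\le q$, it then continues a separate copy of the player for $\lfloor N_1\rfloor$ queries, announcing $l_i=l$ and never announcing the end of the stage.

This uses at most $d^2/8$ observations. If $\mathcal E_i$ occurs, then $l_i$ is found. Since $l_i$ is uniform and independent of the procedure's run and of $W$, the claim gives $\Pr(\mathcal E_i)\le1-c_0$.

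If $J$ stages are completed within $c_0JN_1/2\le d^2/16$ queries, then at least $(1-c_0/2)J$ of the events $\mathcal E_i$ occur. By Markov's inequality, this has probability at most $(1-c_0)/(1-c_0/2)\le1-c_0/2$.

Finally, replace $Q$ by $I$ whenever $I\preceq Q\preceq CJI$ fails. This changes probabilities by at most $c_0/4$, so $c_*=c_0/4$ works. □

*Proof of Proposition 6* (i) Let $\tilde g_\nu$ be $g_\nu$ with all terms $\mathcal Q$ omitted. We show by induction that, for a node at level $p$ and $\phi\in\{\tilde g_\nu,\Gamma_\nu\}$,
$$|\phi|+\|\nabla\phi\|\le CM_p,\qquad \|\nabla^2\phi\|+\|\nabla^3\phi\|\le C, \tag{13}$$
where $C$ depends only on $a_1,b_1,\dots,a_p,b_p$. This is clear for leaves.

As functions of $w$, both $\psi$ and $\Gamma_\nu/E_p$ have bounded partial derivatives. Their second and third derivatives are bounded in operator norm. For $\psi$, this holds because each term involves at most two adjacent coordinates. For $\Gamma_\nu/E_p$, it follows from the chain rule and $\|\nabla\sum_i\tau(w_i)\|\le C\sqrt{T_p}$. Also $|\psi|\le3R_p\sqrt{T_p}+2T_p$ on $\|w\|\le3R_p$. Since $R_p\ge\sqrt{T_p}$, composition with $\rho_{R_p}$ preserves these bounds. Thus $E_p\psi$ and $\Gamma_\nu$ satisfy (13).

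A nonnegative function $\phi$ on $\Re$ satisfies $(\phi')^2\le2\phi\sup|\phi''|$. Applying this to $\tau$ and $1-\tau$ gives $\|\nabla\eta_i\|^2\le C\eta_i$. Hence the first three derivatives of $\alpha_i$ with respect to $w$ are bounded by an absolute constant.

In the sum in (5), at most one term is nonzero near any point. Each differentiation with respect to $\xi_p$ contributes a factor $1/E_p\le1/M_{p-1}$. The product rule now completes the induction.

The omitted part of $g_{\rm root}$ is $\sum_\nu\beta_\nu\mathcal Q_\nu$, summed over the nodes of level 1. Here $\beta_\nu$ is the product of the weights $\alpha_i$ on the path from the root to $\nu$, and these products have disjoint supports. Since $E_p\ge J$ for $p\ge2$, we have
$$\|\nabla^j\beta_\nu\|\le CJ^{-j},\qquad \|\nabla^j\mathcal Q_\nu\|\le CJ^{3-j},\qquad 0\le j\le3.$$
So this part has second derivative at most $CJ$ and third derivative at most $C$. The second and third derivatives of $\Phi_\Lambda$ are bounded as well. Both $\Phi_\Lambda$ and the omitted part are nonnegative and vanish at the origin. With (13), this proves (i) for any fixed $a_p,b_p$.

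(ii) Put
$$c_2=\min\Big\{1,\ \min_{[4/3,\,5/3]}\sigma',\ \sigma(5/3)\min_{[-2,\,4/3]}\varphi'\Big\}>0 .$$
Every term of $\psi$ is nonincreasing in every coordinate. Suppose that $\partial_j\psi(w)>-c_2$ whenever $w_j\le2$. Then each $w_j$ lies in $(-2,\frac43)\cup(\frac53,\infty)$. Moreover, a coordinate in the first interval cannot be immediately followed by one in the second. So, for some $i\in\{1,\dots,T_p+1\}$,
$$w_j>\tfrac53\quad(j<i),\qquad -2<w_j<\tfrac43\quad(j\ge i). \tag{14}$$

We choose $a_p$, $b_p$ and $\varepsilon_p$ level by level so that, for each node $\nu$ at level $p$, each $\theta\in[0,1]$, and each point with $\|u\|\le2$,
$$\|\nabla(\Phi_p+g_\nu-\theta\Gamma_\nu)\|\le\varepsilon_p\quad\Longrightarrow\quad\Gamma_\nu=M_p. \tag{15}$$

For a leaf, read $\Phi_0$ in (15) as $\frac12u^\top Qu$, with the matrix $Q$ of its parent. The gradient is then $(Q+tI)(u-u^*)$ for some $t\ge0$. So (15) holds with $\varepsilon_0=\delta/2$.

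Let $p\ge1$, take $\varepsilon_p\le\varepsilon_{p-1}$, and assume the left side of (15). Write $v=\xi_p/E_p$, $R=R_p$ and $T=T_p$. The gradient with respect to $\xi_p$ equals the gradient with respect to $v$ of
$$R^2\omega(\|v\|/R)+\Psi\big(V_\nu^\top\rho_R(v)\big),$$
where
$$\Psi=\psi-\frac{\theta\,\Gamma_\nu}{E_p}+\Pi,\qquad \Pi(w)=\frac1{E_p}\sum_i\alpha_i(w)\big[g_{\nu i}-\varphi(w_i)\Gamma_{\nu i}\big].$$

For $\|u\|\le2$, each term $\mathcal Q$ is at most $CJ\le CM_1$. By (13), therefore, $|g_{\nu i}|\le CM_{p-1}$. It follows that $\|\nabla\Pi\|\le C/a_p$, with $C$ determined by the lower levels. Fix $a_p$ so that $\|\nabla\Pi\|\le c_2/3$.

Now $|\partial_j\Psi|\le C$ with an absolute constant. Also $\partial_j\Psi=0$ for $w_j\ge2$, and $\partial_j\Psi=-1$ for $w_j\le-3$. Hence $w^\top\nabla\Psi\ge-CT$.

If $\|v\|\ge2R$, the radial derivative is at least $R-C\sqrt T$, which exceeds 1 for large $b_p$. So $\|v\|<2R$, $w=V_\nu^\top v$, and the gradient equals $\lambda v+V_\nu\nabla\Psi(w)$. Here $\lambda\ge0$, and $\lambda=0$ unless $\|v\|>R$. Taking the inner product with $v$ gives $\lambda\|v\|^2\le CT+\|v\|$, so $\lambda\le C/b_p$.

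Take the inner product with the $j$th column of $V_\nu$. For $b_p$ large and $\varepsilon_p$ small, we obtain
$$\partial_j\Psi\ge-\varepsilon_p-2\lambda>-\frac{c_2}{3a_p}\qquad\text{whenever } w_j\le2. \tag{16}$$
Since $\Gamma_\nu$ is nondecreasing in each coordinate, this gives $\partial_j\psi>-c_2$ for those $j$. Thus (14) holds. If $i=T+1$, then $\Gamma_\nu=M_p$, as required.

Suppose instead that $i\le T$. Near the point, $\alpha_i=1$ and the other weights vanish. The gradient with respect to $(u,\xi_1,\dots,\xi_{p-1})$ is then the gradient in (15) for the child $\nu i$, with $\theta=\varphi(w_i)$. For $p=1$, this uses $\frac12\|u\|^2+\mathcal Q_\nu(u)=\frac12u^\top Q_\nu u$ on $\|u\|\le2$. By induction, $\Gamma_{\nu i}=M_{p-1}$. Therefore
$$\partial_i\Psi\le\partial_i\Pi=-\varphi'(w_i)/a_p\le-c_2/a_p,$$
which contradicts (16). This proves (15).

Finally, let $\|u\|>2$. The functions $\Gamma$ of all leaves vanish nearby, and each $\mathcal Q_\nu$ is radially nondecreasing. The leaf terms $g$ contribute at least $-1$ to the radial derivative in $u$. That derivative of $F$ is thus at least $\|u\|-1>1$. So $\|\nabla F\|\le\varepsilon_\Lambda$ forces $\|u\|\le2$, and (15) at the root with $\theta=0$ gives (ii). □
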